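# The Finite Field Multi-Way Relay Channel with Correlated Sources: Privacy from the Relay

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L$-user finite field multi-way relay channel with correlated sources is studied under a limit on what the relay may learn. Every user must recover all sources. The users have local randomness but share no key, and the relay may obtain at most $\ell$ bits per source symbol about the sources taken jointly. The minimum number of channel uses per source symbol is found, for every source and every $\ell$, in two cases: when the uplink is at least as noisy as each downlink, with arbitrary feedback; and when the downlinks are degraded (as all binary downlinks are), without feedback. In the first case, full privacy replaces the largest of the users' conditional entropies by their sum. For identically distributed downlink noises, an uplink no noisier than the downlinks, and equal conditional entropies, full privacy costs exactly $L$ times the cut-set bound without feedback. With feedback, the factor is at least $\frac14\ln L$ on every such channel, and it tends to the $L$-th harmonic number along a family of erasure-type channels.

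## I. Introduction

In this paper we ask how many channel uses are needed to exchange correlated sources over the finite field multi-way relay channel (MWRC) when the relay is not supposed to learn them. The model is that of Ong, Timo, Lechner, Johnson, and Kellett [1], who describe weather stations sharing measurements through a satellite. We consider stations that rent the satellite and do not wish to give its operator their data.

In the setups without privacy, the quantity that matters is $D_i$, the entropy of all sources given the source of user $i$. The cut-set bound asks that the links carry $D_i$ bits to user $i$. Functional-decode-forward [2], in which the relay decodes a sum of the users' messages, lets one transmission serve all users. Combined with source coding, it meets the cut-set bound for several classes of sources [1], [3], [4]. The decoded sum, however, is information about the sources.

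In the setups with an untrusted relay, the basic tool is jamming by the intended receiver [5]–[7]. Kashyap et al. [8] hide each of two messages from a relay that learns their sum. Richter et al. [9] give achievable rates for hiding independent messages jointly in the Gaussian MWRC.

In the secure broadcasting setups, a transmitter holds a message and shares a key with each receiver. Sun [10] shows that, with independent keys and a noiseless channel, each receiver needs a separate transmission. Schaefer, Khisti, and Poor [11] show that one-time pads are optimal in several two-receiver cases with a strong eavesdropper. These are the closest results to ours. In the MWRC no node starts with the whole message, the eavesdropper is the node that must broadcast it, and the users may interact to build correlated keys.

We determine the exact tradeoff between rate and leakage for two classes of channels. When the uplink is the bottleneck, no interaction improves on a one-round scheme. When the downlink is the bottleneck, feedback can reduce the rate by a factor of order $L/\log L$. For identical downlinks and equal $D_i$, we prove that a logarithmic penalty always remains under full privacy. To our knowledge this tradeoff has not been studied before.

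## II. Main Results

### A. Channel Model

Nodes $1,\dots,L$, with $L\ge2$, are the users, and node $0$ is the relay. User $i$ observes $\mathbf W_i$, where $\mathbf W=(\mathbf W_1,\dots,\mathbf W_L)$ consists of $m$ independent copies of a tuple $W=(W_1,\dots,W_L)$ on a finite alphabet $\mathcal W$. Over a field $\mathcal F$ of size $q$, the uplink and the downlinks are
$$Y_0=X_1\oplus\dots\oplus X_L\oplus N_0,\qquad Y_i=X_0\oplus N_i .$$
The noises are independent across nodes and i.i.d. over time. Logarithms are binary, $h$ is the binary entropy function, and $C_j=\log q-H(N_j)$ is assumed positive for $0\le j\le L$. Bold letters denote blocks, and $Y^{t-1}=(Y[1],\dots,Y[t-1])$.

We give user $i$ a finite-valued random variable $U_i$. The $U_i$ are independent of each other, of the sources, and of the noises. In a code of length $n$, the input $X_i[t]$ is a function of $(\mathbf W_i,U_i,Y_i^{t-1})$, and $X_0[t]$ is a function of $Y_0^{t-1}$. User $i$ estimates $\mathbf W$ from $(\mathbf W_i,U_i,\mathbf Y_i)$. A code is *without feedback* if $\mathbf X_i$ depends only on $(\mathbf W_i,U_i)$ for every user.

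A rate $\kappa$ is *achievable at leakage* $\ell\ge0$ if, for every $\epsilon>0$, some code with $n/m\le\kappa$ satisfies
$$\Pr\{\text{some user errs}\}\le\epsilon,\qquad I(\mathbf W;\mathbf Y_0)\le m(\ell+\epsilon).\tag{1}$$
The infimum of these rates is $\kappa^*(\ell)$. For codes without feedback it is $\kappa^*_{\rm nf}(\ell)$. *Full privacy* means $\ell=0$.

### B. Definitions

Let $D_i=H(W|W_i)$, and let $\bar D$ be the mean of the $D_i$. Define
$$r_0=\min\{\ell,\max_iD_i\},\qquad r_i=(D_i-\ell)^+,\qquad \Phi=r_0+r_1+\dots+r_L .$$
Then $r_0+r_i\ge D_i$, with equality when $D_i$ is largest. Write $\Lambda_k=1+\frac12+\dots+\frac1k$.

We say that

- the channel is *uplink-limited* if $C_0\le C_i$ for every user $i$;
- the downlinks are *degraded* if the users can be indexed so that each $N_{i+1}$ is distributed as $N_i$ plus an independent noise;
- the downlinks are *identical* if $N_1,\dots,N_L$ share one distribution, in which case we write $N$ for the noise and $C$ for the capacity.

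Identical downlinks are degraded, and so are all downlinks over the binary field.

### C. Main Results

On every uplink-limited channel we show that
$$\kappa^*(\ell)=\Phi/C_0 .$$
Thus the rate falls from $\sum_iD_i/C_0$ under full privacy to $\max_iD_i/C_0$ without privacy. Table I lists the results. All of them hold for arbitrary sources.

**Table I. Results on the minimum rate**

| Channel | Without feedback | With feedback |
|---|---|---|
| Uplink-limited | exact (Theorem 4) | exact (Theorem 4) |
| Degraded downlinks | exact (Theorem 5) | bounds (Theorems 1, 5) |
| Identical downlinks | $\Phi/\min\{C_0,C\}$ | logarithmic lower bound (Theorem 2) |
| Erasure-type family | $\Phi/C$ | exact limit (Theorem 6) |

To compare the columns, take identical downlinks, $C_0\ge C$, and $D_i=D>0$ for all $i$. The cut-set bound is then $D/C$, and
$$\frac{\Lambda_L+3}{4}\;\le\;\frac{\kappa^*(0)}{D/C}\;\le\;\frac{\kappa^*_{\rm nf}(0)}{D/C}\;=\;L.\tag{2}$$
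The ratio $\kappa^*(0)/(D/C)$ equals $L$ when $C_0=C$, and it tends to $\Lambda_L$ along the family of Theorem 6. Its infimum over these channels is therefore $\Theta(\log L)$. We do not close the factor of four between the two constants, and we do not find $\kappa^*(\ell)$ for general channels.

*Remark 1:* All our schemes satisfy $I(\mathbf W;\mathbf Y_0)\le m\ell$ exactly. At $\ell=0$, the relay's observations are independent of the sources.

## III. Conditions for Achievability

### A. Necessary Conditions for Achievability

Fix a code satisfying (1) with $\epsilon\le\frac12$. Put $\delta=\epsilon+h(\epsilon)+\epsilon\log|\mathcal W|$, which vanishes with $\epsilon$.

**Lemma 1.** *Let $Z$ be independent of $\mathbf W$, and suppose that $(\mathbf W_i,Z,A)$ determines the estimate of user $i$. Then*
$$I(\mathbf W,Z;A)\ge m(D_i-\delta).\tag{3}$$
*If also $I(\mathbf W;A)\le m(\ell+\epsilon)+c$ with $c\geq0$, and $Z'$ is independent of $(\mathbf W,Z)$, then*
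$$I(Z;A|\mathbf W,Z')\ge I(Z;A|\mathbf W)\ge m(r_i-2\delta)-c.\tag{4}$$

*Proof:* We have $I(\mathbf W,Z;A)\ge I(\mathbf W;A|\mathbf W_i,Z)=mD_i-H(\mathbf W|\mathbf W_i,Z,A)$, so Fano's inequality gives (3). The first inequality in (4) holds because $I(Z;Z'|\mathbf W)=0$. The second is trivial if $r_i=0$. Otherwise it follows by subtracting $I(\mathbf W;A)$ from (3). ∎

**Theorem 1.** *For every source and channel,*
$$\kappa^*(\ell)\ge\max\Big\{\frac{\Phi}{C_0},\ \max_{1\le i\le L}\frac{D_i}{C_i}\Big\}.$$

*Proof:* Index the users so that $D_1$ is largest, and put $Z_i=(U_i,\mathbf N_i)$. The variables $\mathbf W,Z_1,\dots,Z_L$ are independent. Since $\mathbf X_0$ is a function of $\mathbf Y_0$, Lemma 1 applies with $Z=Z_i$ and $A=\mathbf Y_0$.

The noise $N_0[t]$ is independent of $\mathbf W$, the $Z_i$, the past outputs, and the inputs at time $t$. Hence $H(\mathbf Y_0|\mathbf W,Z_1,\dots,Z_L)\ge nH(N_0)$, and
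$$\begin{aligned}nC_0&\ge I(\mathbf W,Z_1,\dots,Z_L;\mathbf Y_0)\\&=I(\mathbf W,Z_1;\mathbf Y_0)+\sum_{i\ge2}I(Z_i;\mathbf Y_0|\mathbf W,Z_1,\dots,Z_{i-1})\\&\ge m\Big(D_1+\sum_{i\ge2}r_i-2L\delta\Big)=m(\Phi-2L\delta).\end{aligned}$$
In the same way, $nC_i\ge I(\mathbf W,U_i;\mathbf Y_i)\ge m(D_i-\delta)$. Let $\epsilon\to0$. ∎

We next bound the load on the downlink. A user may use its own downlink noise as a key, so $\mathbf Y_i$ can depend on $\mathbf W$ even when $\mathbf X_0$ does not. This blocks the usual converse for broadcast channels with feedback. We therefore compare the users with *virtual receivers*, which listen but never transmit and to which the privacy constraint does apply. Auxiliary receivers are a known converse tool [12], and statistically equivalent outputs are used in [13]. The new step is a recursion that removes one real and one virtual receiver at a time.

Suppose that the downlinks are identical. For $a=L+1,\dots,2L$, let $Y_a=X_0\oplus N_a$, with fresh independent noises distributed as $N$, and let $U_a$ be constant. For a set $S$ of real or virtual receivers, define
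$$F(S)=H(\mathbf Y_S|\mathbf W,U_S)-n|S|H(N).$$

**Lemma 2.** *The function $F$ has the following properties.*

1. *It is non-negative and submodular.*
2. *If $\emptyset\ne S\subseteq T$, then $F(T)/|T|\le F(S)/|S|$.*
3. *For every user $i$, $F(\{i\})\le nC-m(D_i-\delta)$.*
4. *If $G$ consists of $k\ge2$ virtual receivers and $i$ is a user, then*
$$F(G\cup\{i\})\le\Big(1+\frac1k\Big)F(G)-md_i,\qquad d_i=D_i-\tfrac32\ell-3\delta .$$

*Proof:* The downlink noises at time $t$ are i.i.d. and independent of $X_0[t]$, the past, $\mathbf W$, and the $U_i$. The chain rule therefore gives $F\ge0$. By independence of the $U_a$,
$$F(S)=H(U_S,\mathbf Y_S|\mathbf W)-\sum_{a\in S}\big[H(U_a)+nH(N)\big].$$
This is an entropy function minus a modular function, which proves 1).

Let $B$ be any function of $(\mathbf W,U_1,\dots,U_L)$. Given $(Y_S^{t-1},B)$, the outputs $Y_a[t]$, $a\in T$, are exchangeable. The joint entropy of $j$ exchangeable variables is concave in $j$ and vanishes at $j=0$. Hence
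$$H(\mathbf Y_T|B)\le\sum_tH(Y_T[t]\,|\,Y_S^{t-1},B)\le\frac{|T|}{|S|}H(\mathbf Y_S|B).\tag{5}$$
Taking $B=(\mathbf W,U_S)$, and then conditioning the left side further on $U_T$, proves 2).

Property 3) follows from $H(\mathbf Y_i)\le n\log q$ and (3).

For 4), note that $\mathbf Y_G$ is a function of $\mathbf Y_0$ and of noises independent of $(\mathbf W,\mathbf Y_0)$. So $I(\mathbf W;\mathbf Y_G)\le m(\ell+\epsilon)$. Applying (3) with $Z=U_i$, and (5) with $B$ constant, we obtain
$$\begin{aligned}F(G\cup\{i\})&\le H(\mathbf Y_{G\cup\{i\}})-n(k+1)H(N)-m(D_i-\delta)\\&\le\Big(1+\frac1k\Big)\big[H(\mathbf Y_G)-nkH(N)\big]-m(D_i-\delta)\\&\le\Big(1+\frac1k\Big)\big[F(G)+m(\ell+\epsilon)\big]-m(D_i-\delta).\end{aligned}$$
Since $1+1/k\le\frac32$ and $\epsilon\le\delta$, this proves 4). ∎

**Theorem 2.** *If the downlinks are identical, then for every source and every uplink noise,*
$$\kappa^*(\ell)\ge\frac1C\Big[\bar D+\Big(\bar D-\frac32\ell\Big)^+\sum_{k=2}^L\frac1{4k-2}\Big].$$
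*In particular, $\kappa^*(0)\ge(\Lambda_L+3)\bar D/(4C)$.*

*Proof:* Let $G_k=\{L+1,\dots,L+k\}$. Let $\rho_k$ be the average of $F(G_k\cup T)/(2k)$ over all sets $T$ of $k$ users.

Fix $k\ge2$ and such a set $T$. Write $G=G_k$ and $d(T)=\sum_{i\in T}d_i$. Submodularity and property 4) give
$$F(G\cup T)-F(G)\le\sum_{i\in T}\big[F(G\cup\{i\})-F(G)\big]\le F(G)-m\,d(T).\tag{6}$$
Submodularity also gives
$$\sum_{i\in T}\big[F(G\cup T)-F(G\cup T\setminus\{i\})\big]\le F(G\cup T)-F(G).\tag{7}$$
By (6), $F(G)\ge\frac12[F(G\cup T)+m\,d(T)]$. Substituting this into (7) yields
$$\sum_{i\in T}F(G\cup T\setminus\{i\})\ge\frac{2k-1}{2}F(G\cup T)+\frac m2\,d(T).$$
Divide by $k(2k-1)$, and use property 2) to remove one virtual receiver:
$$\frac1k\sum_{i\in T}\frac{F(G_{k-1}\cup T\setminus\{i\})}{2k-2}\ge\frac{F(G_k\cup T)}{2k}+\frac{m\,d(T)}{k(4k-2)} .$$
Averaging over $T$ gives
$$\rho_{k-1}\ge\rho_k+\frac{m(\bar D-\frac32\ell-3\delta)}{4k-2}.$$
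Every $\rho_k$ is non-negative, and properties 2) and 3) give $\rho_1\le nC-m(\bar D-\delta)$. Sum over $k$ and let $\epsilon\to0$. The positive part may be taken because $\rho_1\ge0$. The last claim follows from $4k-2\le4k$. ∎

### B. Sufficient Conditions for Achievability

The relay will decode $L+1$ hashes of the sources. One is in the clear. Each of the others is masked by the user for whom it is intended. The construction combines random binning [14], decoding a sum with a common linear code [2], [15], and jamming by the receiver [6], [7].

Fix $\gamma>0$, and put
$$m_0=\lfloor mr_0/\log q\rfloor,\qquad m_j=\lceil m(r_j+\gamma)/\log q\rceil\quad(1\le j\le L).$$
For $0\le j\le L$ and each user $i$, draw a table $\phi_{j,i}$ that maps source blocks $\mathbf w_i$ to $\mathcal F^{m_j}$. All entries are independent and uniform, and the tables are public. Let $\phi_j(\mathbf w)=\bigoplus_i\phi_{j,i}(\mathbf w_i)$. With $U_j$ uniform on $\mathcal F^{m_j}$, define
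$$S_0=\phi_0(\mathbf W),\qquad S_j=\phi_j(\mathbf W)\oplus U_j,\qquad \mathbf S=(S_0,\dots,S_L).$$

**Lemma 3.** *The following hold, with error probabilities averaged over the tables and vanishing as $m\to\infty$.*

1. *For every choice of tables, $I(\mathbf W;\mathbf S)\le mr_0$.*
2. *User $i$ can recover $\mathbf W$ from $(\mathbf W_i,U_i,S_0,S_i)$.*
3. *If $nC_0\ge m(\Phi+(L+1)\gamma)$, the relay can decode $\mathbf S$ in $n$ channel uses without feedback, and $\mathbf W-\mathbf S-\mathbf Y_0$ is a Markov chain.*

*Proof:* The tuple $(S_1,\dots,S_L)$ is uniform and independent of $\mathbf W$. So $I(\mathbf W;\mathbf S)=H(S_0)\le mr_0$.

For 2), let $\mathcal L_i$ be the list of blocks $\mathbf w$ whose $i$-th component is $\mathbf W_i$ and whose conditional probability given $\mathbf W_i$ is at least $2^{-m(D_i+\gamma/2)}$. This list has at most $2^{m(D_i+\gamma/2)}$ members, and it contains $\mathbf W$ with probability tending to one.

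A block $\mathbf w\ne\mathbf W$ differs from $\mathbf W$ in some component. Its hashes $\phi_j(\mathbf w)$ are therefore independent, uniform, and independent of those of $\mathbf W$. It agrees with $\mathbf W$ under both $\phi_0$ and $\phi_i$ with probability at most $q\,2^{-m(r_0+r_i+\gamma)}$. Since $r_0+r_i\ge D_i$, the union bound proves 2).

For 3), user $i$ forms the vector $(\phi_{j,i}(\mathbf W_i))_{j=0}^L$ and adds $U_i$ to its $i$-th part. These $L$ vectors sum to $\mathbf S$. All users encode with the same generator matrix $\mathbb G$, so $\mathbf Y_0=\mathbf S\mathbb G\oplus\mathbf N_0$. Random linear codes achieve every rate below $C_0$ on this channel, with an ensemble error probability that vanishes uniformly over the messages [2]. ∎

We use the lemma with the usual pipelining. Send $B$ source blocks, with fresh masks, in $B+1$ channel blocks. In each block the relay forwards what it decoded in the preceding one. The leakages of the blocks add, and the rate loss vanishes as $B\to\infty$. The leakage bound holds for all tables and codebooks, so we may fix a choice with small error probability.

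**Theorem 3.** *For every source and channel, $\kappa^*_{\rm nf}(\ell)\le\Phi/\min_{0\le j\le L}C_j$.*

*Proof:* The relay broadcasts $\mathbf S$ with a random code of uniform input distribution. All users can decode it at any rate below $\min_{i\ge1}C_i$. Apply Lemma 3 and let $\gamma\to0$. ∎

*Remark 2:* Theorem 2 fails if the downlinks are only symmetrical in the sense of [1], that is, if they have equal noise entropies. Let $q=2^L$ and $N_0=0$, and let $N_i$ be uniform on the binary vectors whose $i$-th bit is zero. The relay can send $S_i$ on bit $i$. With Theorem 1, this gives $\kappa^*(0)=\max_iD_i$, which is the cut-set bound.

## IV. Necessary and Sufficient Conditions

### A. Uplink-Limited Channels

For these channels, Theorems 1 and 3 coincide.

**Theorem 4.** *On an uplink-limited channel, for every source and every $\ell\ge0$,*
$$\kappa^*(\ell)=\kappa^*_{\rm nf}(\ell)=\frac1{C_0}\Big[D_1+\sum_{i=2}^L(D_i-\ell)^+\Big],$$
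*where the users are indexed so that $D_1\ge\dots\ge D_L$.*

The cut-set bound $D_1/C_0$ is thus attained exactly when $\ell\ge D_2$. The least leakage compatible with the fastest exchange is the second largest conditional entropy.

As an example, take the three-user system at the end of [1]. It has $(D_1,D_2,D_3)=(7,7,5)$, $C_0=7$, and $C_i=10$. Then $\kappa^*(\ell)$ equals $(19-2\ell)/7$ on $[0,5]$, equals $(14-\ell)/7$ on $[5,7]$, and equals $1$ thereafter.

### B. Degraded Downlinks Without Feedback

Index the users in the order of degradation, so that user $1$ has the best downlink. The $D_i$ need not be ordered. Let $\kappa_{\rm d}$ be the infimum of those $\kappa$ for which some finite-valued Markov chain
$$V_L-\dots-V_2-V_1-(Y_1,\dots,Y_L),\qquad V_1=X_0,$$
with $V_{L+1}$ constant, satisfies for every user $i$
$$r_i\le\kappa\,I(V_i;Y_i|V_{i+1}),\tag{8}$$
$$D_i+\sum_{j>i}r_j\le\kappa\,I(V_i;Y_i).\tag{9}$$

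**Theorem 5.** *For degraded downlinks, every source, and every $\ell\ge0$,*
$$\kappa^*_{\rm nf}(\ell)=\max\{\Phi/C_0,\ \kappa_{\rm d}\}.$$

*Proof of necessity:* By Theorem 1, it remains to prove the bound $\kappa_{\rm d}$. Without feedback, $\mathbf X_0$ is independent of the downlink noises. We may therefore assume that $Y_{i+1}$ equals $Y_i$ plus independent noise, since this changes neither the leakage nor any user's error probability. Moreover, $I(\mathbf W;\mathbf Y_i)\le I(\mathbf W;\mathbf Y_0)$.

Let $T_i=(\mathbf W,U_i,\dots,U_L)$ and $T_{L+1}=\mathbf W$. Lemma 1 and degradedness give
$$I(U_i;\mathbf Y_i|T_{i+1})\ge m(r_i-2\delta),$$
$$I(T_i;\mathbf Y_i)\ge I(\mathbf W,U_i;\mathbf Y_i)+\sum_{j>i}I(U_j;\mathbf Y_j|\mathbf W)\ge m\Big(D_i+\sum_{j>i}r_j-2L\delta\Big).$$

Put $V_i[t]=(T_i,Y_i^{t-1},\dots,Y_L^{t-1})$ for $i\le L$, and let $V_{L+1}[t]$ be constant. The chain rule gives $I(T_i;\mathbf Y_i)\le\sum_tI(V_i[t];Y_i[t])$. Also,
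$$\begin{aligned}I(U_i;\mathbf Y_i|T_{i+1})&=\sum_t\big[H(Y_i[t]\,|\,T_{i+1},Y_i^{t-1})-H(Y_i[t]\,|\,T_i,Y_i^{t-1})\big]\\&\le\sum_tI(V_i[t];Y_i[t]\,|\,V_{i+1}[t]).\end{aligned}$$
To see this, add $Y_{i+1}^{t-1},\dots,Y_L^{t-1}$ to both conditionings, which by degradedness changes nothing. Then weaken the first conditioning to $V_{i+1}[t]$.

Each $V_{i+1}[t]$ is a function of $V_i[t]$, and the outputs at time $t$ depend on $V_1[t]$ only through $X_0[t]$. Append a uniform time index to $V_1,\dots,V_L$, and then replace $V_1$ by $X_0$, which can only increase the informations. We obtain (8) and (9) with $\kappa=n/m$ and with each left side reduced by at most $2L\delta$. Each nonzero left side is thereby multiplied by a factor tending to one. Hence $\kappa^*_{\rm nf}(\ell)\ge\kappa_{\rm d}$.

*Proof of sufficiency:* Let $\kappa>\max\{\Phi/C_0,\kappa_{\rm d}\}$ and $n=\lfloor\kappa m\rfloor$. We may choose a chain for which (8) and (9) are all strict. Indeed, start with a chain that is feasible for a smaller rate. With small probability, switch to one of the $L$ chains in which $V_1=\dots=V_j$ is uniform and the other variables are constant, and record the choice in $V_2,\dots,V_L$. This makes every right side positive, and reduces none by more than a factor close to one.

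Take $\gamma$ so small that the inequalities remain strict when every $r_j$ and $D_i$ is increased by $\gamma$, and that Lemma 3 applies on the uplink.

The relay uses superposition coding. Draw codewords $\mathbf v_L(s_0,s_L)$ i.i.d. from $p(v_L)$. For $j=L-1,\dots,1$, draw $\mathbf v_j(s_0,s_L,\dots,s_j)$ through $p(v_j|v_{j+1})$ from its parent codeword. The relay sends $\mathbf v_1(S_0,S_L,\dots,S_1)$.

User $i$ decodes the sources and the channel code jointly, as in [16]. A *candidate* is a block $\mathbf w\in\mathcal L_i$ together with indices $s_{i+1},\dots,s_L$. It determines the string
$$\big(\phi_0(\mathbf w),\,s_L,\dots,s_{i+1},\,\phi_i(\mathbf w)\oplus U_i\big),$$
and hence codewords $\mathbf v_L,\dots,\mathbf v_i$. The user outputs the unique $\mathbf w$ having a candidate whose codewords are jointly typical with $\mathbf Y_i$.

The true candidate passes with probability tending to one. Classify the candidates with $\mathbf w\ne\mathbf W$ by the first position at which their string differs from $(S_0,S_L,\dots,S_i)$. The passing probabilities below come from the joint typicality lemma [17, Ch. 2], with $\eta>0$ arbitrarily small.

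- *Position $0$.* There are $O(2^{m[D_i+\gamma+\sum_{j>i}(r_j+\gamma)]})$ such candidates. Each passes with probability at most $2^{-n[I(V_i;Y_i)-\eta]}$. By (9), their total contribution vanishes.

- *Position $k$, where $i\le k\le L$.* The clear hash must match, which has probability at most $q\,2^{-mr_0}$. Since $D_i-r_0\le r_i$, the expected number of such candidates is $O(2^{m\sum_{j=i}^k(r_j+\gamma)})$. Each passes with probability at most $2^{-n[I(V_i;Y_i|V_{k+1})-\eta]}$. By the Markov property and degradedness,
$$I(V_i;Y_i|V_{k+1})=\sum_{j=i}^kI(V_j;Y_i|V_{j+1})\ge\sum_{j=i}^kI(V_j;Y_j|V_{j+1}).$$
By (8), their total contribution vanishes.

- *No difference.* Both hashes match. This has vanishing probability by the proof of Lemma 3.

The leakage is at most $mr_0\le m\ell$, again by Lemma 3. ∎

For identical downlinks, index the users so that $D_1$ is largest. Then (9) with $i=1$ gives $\Phi\le\kappa C$. Together with Theorems 1 and 3, this yields
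$$\kappa^*_{\rm nf}(\ell)=\Phi/\min\{C_0,C\}.\tag{10}$$
Equation (10) and Theorem 2 prove (2).

*Remark 3:* Over the binary field, the conditions are explicit. Let the crossover probabilities be $p_1\le\dots\le p_L<\frac12$, inverting outputs if necessary, and write $a*b=a(1-b)+b(1-a)$. Then (8) and (9) are feasible if and only if some $0=\alpha_1\le\dots\le\alpha_{L+1}=\frac12$ satisfy, for all $i$,
$$r_i\le\kappa\big[h(\alpha_{i+1}*p_i)-h(\alpha_i*p_i)\big],\qquad D_i+\sum_{j>i}r_j\le\kappa\big[1-h(\alpha_i*p_i)\big].$$
A cascade of binary symmetric channels from a uniform $V_L$ attains these values. Conversely, define $\alpha_i$ by $H(Y_i|V_i)=h(\alpha_i*p_i)$ for $i\le L$. Mrs. Gerber's lemma [17, Ch. 2], applied to the channel from $Y_i$ to $Y_{i+1}$, gives $H(Y_i|V_{i+1})\le h(\alpha_{i+1}*p_i)$ for $i<L$; for $i=L$ this bound is trivial. It implies the ordering of the $\alpha_i$ and both inequalities.

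### C. Erasure-Type Downlinks with Feedback

Finally, we show that the logarithm in Theorem 2 is of the right order. For an integer $b\ge L$, let $q=2^{b+1}$, and view a field element as one *flag* bit followed by a *packet* of $b$ bits. Let $N_0=0$ and $p=b^{-1/2}$. Each downlink noise is zero with probability $p$. Otherwise it has flag $1$ and a uniform packet. The downlinks are identical, with
$$C=pb+1-h(p)\sim\sqrt b .$$

**Theorem 6.** *For this family, every source with $D_1\ge\dots\ge D_L$, and every $\ell\ge0$,*
$$\lim_{b\to\infty}C\,\kappa^*(\ell)=r_0+\sum_{k=1}^L\frac{r_k}{k},\qquad\text{whereas}\qquad C\,\kappa^*_{\rm nf}(\ell)=r_0+\sum_{k=1}^Lr_k .$$

The second identity is (10). For the first, the converse adapts the argument for broadcast erasure channels [18], and the delivery stage of the scheme is the multi-phase method of [13], [18]. We give both in full.

*Proof of the lower bound:* Let $E_i[t]$ be the flag of $N_i[t]$. The channel can be realized as follows. If $E_i[t]=0$, user $i$ receives $X_0[t]$. Otherwise it receives the complement of the flag of $X_0[t]$, followed by a fresh uniform packet $B_i[t]$. Put $Z_i=(U_i,B_i[1],\dots,B_i[n])$.

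Let $A_k[t]$ consist of $E_1[t],\dots,E_L[t]$, the flag of $X_0[t]$, and, if $E_i[t]=0$ for some $i\le k$, the packet of $X_0[t]$. The last event has probability $\pi_k=1-(1-p)^k\le kp$.

The pair $(Z_k,\mathbf A_k)$ determines $\mathbf Y_k$. Also, $\mathbf A_k$ is a function of $\mathbf Y_0$ and $nL$ noise flags, so $I(\mathbf W;\mathbf A_k)\le m(\ell+\epsilon)+nL$. Thus Lemma 1 applies with $c=nL$.

Whenever the noise flags at time $t$ are independent of $(X_0[t],M)$, we have
$$0\le H(A_k[t]\,|\,M)-\pi_kH(X_0[t]\,|\,M)\le L+1.\tag{11}$$
Define $g_0=n(b+1)$ and
$$g_k=\sum_tH(X_0[t]\,|\,A_k^{t-1},\mathbf W,Z_1,\dots,Z_k).$$
Since $A_{k-1}[t]$ is a function of $A_k[t]$, we have $g_0\ge g_1\ge\dots\ge g_L\ge0$. For $k\ge2$, (4), the chain rule, and (11) give
$$m(r_k-2\delta)-nL\le I(Z_k;\mathbf A_k|\mathbf W,Z_1,\dots,Z_{k-1})\le kp\,(g_{k-1}-g_k)+n(L+1).$$
Likewise, (3) gives
$$m(D_1-\delta)\le I(\mathbf W,Z_1;\mathbf A_1)\le p\,(g_0-g_1)+n(L+1).$$
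Divide the $k$-th inequality by $k$, sum, and use $D_1=r_0+r_1$. Letting $\epsilon\to0$, we get
$$r_0+\sum_k\frac{r_k}k\le\kappa^*(\ell)\big[p(b+1)+L(2L+1)\big].$$
The bracket is $C(1+o(1))$ as $b\to\infty$.

*Proof of the upper bound:* The scheme has three stages.

*Stage 1.* The users deliver $\mathbf S$ over the noiseless uplink, in $m(\Phi+L\gamma)/(b+1)+O(1)$ channel uses.

*Stage 2.* The relay sends packets with flag $0$, so each user sees whether a packet reached it. User $i$ reports this in bit $i$ of its next input and sets its other bits to zero. The relay thus learns all noise flags.

We first deliver $K$ packets to each of the users $1,\dots,j$. Say that one of these users *owns* a slot if it is the only one among them to receive the packet. For each user this has probability $\theta_j=p(1-p)^{j-1}$.

The sets $T\subseteq\{1,\dots,j\}$ are served in phases $k=|T|=1,\dots,j$, with an idle slot after each phase for the feedback to arrive. Each set of size $k$ receives
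$$s_k=\Big\lceil\frac{(1+\gamma)^kK}{j\,\theta_j\binom{j-1}{k-1}}\Big\rceil$$
slots. The *file* of $\{i\}$ consists of the $K$ packets for user $i$. For $|T|\ge2$, the file of $T$ consists, for each $u\in T$, of the packets sent in those slots of $T\setminus\{u\}$ that $u$ owns. In each slot of $T$, the relay sends a uniformly random binary linear combination of the file of $T$. The coefficients are fixed in advance and are public.

Once the owners are announced, user $i$ decodes the files of all sets containing $i$, in decreasing order of size. Consider such a set $T$, of size $k$. The user knows the packets from those slots of $T$ that it owns. It also knows those owned by any $u\le j$ outside $T$, because they belong to the file of $T\cup\{u\}$. By the law of large numbers, it has $(j-k+1)\theta_js_k+o(K)$ equations.

For $k=1$ there are $K$ unknown packets. For $k\ge2$ there are $(k-1)\theta_js_{k-1}+o(K)$, since the user already has the part of the file that it owns. The identity
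$$(j-k+1)\Big/\binom{j-1}{k-1}=(k-1)\Big/\binom{j-1}{k-2}\qquad(k\ge2)$$
and the choice of $s_1$ show that the ratio of equations to unknowns tends to $1+\gamma$ in every case. The coefficient matrix is uniformly random, so it has full column rank with probability tending to one.

The number of slots used is
$$\sum_k\binom jks_k+O(1)\le(1+\gamma)^jK\Lambda_j/\theta_j+O(1).$$

Now write $S_i$ as $K_i=\lceil m_i(b+1)/b\rceil=m(r_i+\gamma)/b+O(1)$ packets, and put $K_{L+1}=0$. Run the procedure for each $j$ with $K=K_j-K_{j+1}$, which is either zero or linear in $m$. This delivers $S_i$ to user $i$. Since $\sum_j(K_j-K_{j+1})\Lambda_j=\sum_kK_k/k$, the stage takes at most
$$\frac{(1+\gamma)^L}{\theta_L}\sum_k\frac{K_k}k+O(1)$$
slots.

*Stage 3.* The relay broadcasts $S_0$ and the noise flags of Stage 2 ($L$ bits per slot) at any rate below $C$. Each user then knows the owners, obtains $(S_0,S_i)$, and recovers $\mathbf W$ by Lemma 3.

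After Stage 1, the relay observes only noise flags, which are independent of $(\mathbf W,\mathbf S)$. The leakage is therefore at most $mr_0$. Letting $m\to\infty$ and then $\gamma\to0$ gives
$$\kappa^*(\ell)\le\frac{\Phi}{b+1}+\frac{r_0}C+\Big(1+\frac LC\Big)\frac1{b\,\theta_L}\sum_k\frac{r_k}k .$$
As $b\to\infty$, we have $C\to\infty$, $C/b\to0$, and $C/(b\theta_L)\to1$. This completes the proof. ∎

For three users on this family under full privacy, $C$ times the minimum rate is $D_1+D_2+D_3$ without feedback, and it tends to $D_1+D_2/2+D_3/3$ with feedback. We do not know whether, in the setting of (2), some channel has a ratio $\kappa^*(0)/(D/C)$ below $\Lambda_L$.
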